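# Logarithmic coherence as a cost: Error-free dilution in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many maximally coherent qubits (cobits) are needed to produce many copies of a state without approximation. Two results hold for every finite-dimensional state. First, the exponent of the sampling overhead of unbiased quasiprobabilistic preparation has a single-letter formula at every cobit rate. It is given by an additive family that joins the coherence of formation to the logarithmic coherence $C_{\log}$. Second, preparing $n$ copies with weight $2^{-nr}$ over an incoherent background costs exactly $\max\{C_{\log}-r,0\}$ cobits per copy, provided $r$ exceeds the logarithmic robustness. With neither signs nor background, we determine the total cost to within four cobits for pure states dephased along a tree, and for all states whose optimally filtered logarithmic coherence is at most one. This threshold is sharp. As a consequence, the zero-error LOCC cost of an entangled isotropic state equals its logarithmic negativity in every dimension.

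## I. Introduction

Superposition in a preferred basis is a resource, and its theory [1,2] asks how much of it can be extracted from a state and how much must be spent to make one. If a vanishing error is tolerated, the answers are the relative entropy of coherence and the coherence of formation $C_f$ [2]. The latter is the least average entropy $H(|x_1|^2,\dots,|x_d|^2)$ over decompositions into pure states $x$. The most widely used measure, the $\ell_1$-norm, occurs in neither answer. With logarithms to base 2, write

$$
\begin{aligned}
1+C_{\ell_1}(\rho)&=\|\rho\|_{\ell_1}=\textstyle\sum_{i,j}|\rho_{ij}|,\qquad C_{\log}=\log(1+C_{\ell_1}),\\
1+C_R(\rho)&=\min\{\operatorname{Tr}D:\ \rho\le D,\ D\text{ diagonal}\}.
\end{aligned}
$$

Rana, Parashar, Winter and Lewenstein [3] introduced $C_{\log}$ and interpreted it as an upper bound on distillable coherence. It also equals the exact cost, under PPT operations, of an associated entangled state [4,5]. Here we ask when it is an optimal rate under incoherent operations themselves.

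Let $\mathcal K_k$ be the convex cone generated by the matrices $xx^\dagger$ in which $x$ has at most $k$ nonzero entries. The least $k$ with $\rho\in\mathcal K_k$ is the coherence number $w(\rho)$, also called factor width [6]. A $k$-level maximally coherent state can be turned exactly into $\rho$, by incoherent or strictly incoherent operations, iff $w(\rho)\le k$ [7]. The zero-error cost is therefore

$$C_0(\rho)=\lim_{n\to\infty}\tfrac1n\log w(\rho^{\otimes n}).$$

Its entanglement counterpart, the regularized Schmidt number, goes back to Terhal and Horodecki [8]. Yue and Chitambar [9] proved $C_0\ge C_{\log}$, with equality for a discrete sequence of qubit states. Flower states are treated in [10]. The two-qubit entanglement problem, which contains the qubit coherence problem, was recently settled in [11]. Our subject is arbitrary dimension.

Two elementary facts are used throughout. The cone $\mathcal K_k$ is preserved by $X\mapsto KXK^\dagger$ whenever $K$ is *incoherent*, meaning that it has at most one nonzero entry per column. Also, by Cauchy–Schwarz,

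$$\|X\|_{\ell_1}\le k\operatorname{Tr}X\qquad(X\in\mathcal K_k).\tag{1}$$

Let $\|X\|$ be the operator norm, $|X|$ the entrywise modulus, and $\Lambda(X)=\|\,|X|\,\|$. After deleting unpopulated levels, put

$$G_{ij}=\rho_{ij}/\sqrt{\rho_{ii}\rho_{jj}},\qquad \lambda(\rho)=\Lambda(G).$$

By the Perron–Frobenius theorem, $\log\lambda(\rho)$ is the largest value of $C_{\log}$ over the states proportional to $D\rho D^\dagger$ with $D$ diagonal. It equals $C_{\log}(\rho)$ when the row sums of $|\rho|$ are proportional to its diagonal. The quantity $\lambda$ is multiplicative, and (1) gives

$$w(\rho)\ge\lambda(\rho).\tag{2}$$

We proceed from dephased pure states to weakly coherent states and then to arbitrary ones. The longer proofs are in the appendices.

## II. Dephased pure states

Place the basis labels on distinct vertices of a finite tree, leaving any other vertices unlabelled. Give each edge a weight $c_e\in[0,1]$. We call $\rho$ a *tree state* if, for some unit vector $\phi$,

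$$\rho_{ij}=\phi_i\bar\phi_j\prod_{e\text{ on the path from }i\text{ to }j}c_e .$$

This is a pure state that has suffered independent phase noise on each edge. A star gives all pseudopure states $p|\psi\rangle\langle\psi|+(1-p)\delta$ with $\delta$ incoherent. A path gives time-bin states under phase diffusion, $\rho_{ij}=\phi_i\bar\phi_je^{-\gamma|t_i-t_j|}$.

**Theorem 1.** *All tree states $\rho_1,\dots,\rho_n$, of any dimensions, satisfy*

$$\prod_{a}\lambda(\rho_a)\le w(\rho_1\otimes\dots\otimes\rho_n)\le12\prod_a\lambda(\rho_a).\tag{3}$$

*In particular, $C_0=\log\lambda$ for every tree state.*

The constant depends on neither the dimensions nor $n$. The proof, in Appendix A, removes large superpositions by mixing them with small ones already present in the state. That idea is also behind the qubit result [11]. What is new here is a balance condition that allows the removal without any symmetry, and a decomposition that meets it on every tree.

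## III. Weakly coherent states

Up to one cobit, no structure is needed.

**Proposition 2.** *Equation (3) remains true if each factor is either a tree state or any state with $\lambda\le2$. Moreover, if $C_{\ell_1}(\rho)\le1$, the least value of $C_0$ among states with the same off-diagonal entries as $\rho$ is exactly $C_{\log}(\rho)$.*

Proof: Let $\lambda=1+c$ with $0<c\le1$, the case $c=0$ being trivial. The Perron vectors of the irreducible blocks of $|G|$ give a vector $u>0$ with $|G|u\le\lambda u$. Then $X_{ij}=u_iG_{ij}u_j$ obeys $\sum_{j\ne i}|X_{ij}|\le cX_{ii}$. So $X$ is a nonnegative diagonal matrix plus the blocks

$$\begin{pmatrix}|X_{ij}|/c&X_{ij}\\X_{ji}&|X_{ij}|/c\end{pmatrix},\qquad i<j .$$

Each nonzero block is a multiple of a tree state with $\lambda=1+c$. Appendix A proves the upper bound in (3) for such sums as well.

For the second claim let $b=C_{\ell_1}(\rho)\in(0,1]$, and replace each $\rho_{ii}$ by $b^{-1}\sum_{j\ne i}|\rho_{ij}|$. The result is a diagonally dominant state with $\lambda=1+b$. By (1), no other diagonal does better. ∎

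Just above this threshold the formula can fail by any amount. The example is similar to one in [9].

**Proposition 3.** *For every integer $m\ge2$ and $\varepsilon>0$ there is a state with $\lambda<2+\varepsilon$ and $C_0\ge\log(m+1)$.*

Proof: Let $z_1,\dots,z_{2m}$ be the $m$th roots of unity together with their rotations by a small angle. Put $\rho_{ab}=(2m^2)^{-1}\sum_{l=0}^{m-1}(z_a\bar z_b)^l$. As the angle tends to zero, $\lambda\to2$. A nonzero vector in the range of $\rho^{\otimes n}$ lists the values on $\{z_a\}^n$ of a nonzero polynomial of degree below $m$ in each variable. By induction on $n$, at least $(m+1)^n$ of these values are nonzero. ∎

These states are singular. For well-conditioned states $\log\lambda$ can remain accurate at large costs, whatever the phases of the entries.

**Theorem 4.** *Let $\rho$ have dimension $d$. Suppose $G$ has smallest eigenvalue $\eta>0$ and largest eigenvalue $\kappa\eta$. Then*

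$$\log\lambda\le C_0(\rho)\le\max\Big\{\log\lambda+\log\tfrac1\eta,\ \ e(\kappa-1)\log d\Big\}.$$

The proof is in Appendix B. The upper bound is informative only for $\kappa<1+1/e$. As an example, take any $m\times m$ unitary $U$ whose entries have equal modulus, and

$$\rho_\epsilon=\frac1{2m}\begin{pmatrix}I&\epsilon U^\dagger\\ \epsilon U&I\end{pmatrix},\qquad C_{\log}=\log\lambda=\log(1+\epsilon\sqrt m).\tag{4}$$

For $\epsilon=1/20$ and all large $m$, Theorem 4 gives $C_{\log}\le C_0\le C_{\log}+0.075$.

## IV. Arbitrary states

Proposition 3 shows that an interpretation valid for all states needs a different task. We consider two. Both reproduce every off-diagonal entry of $\rho^{\otimes n}$ exactly, up to a known common factor.

The first task allows an incoherent background. For a visibility $v\in(0,1)$, define

$$k_n(v)=\min_{\delta\text{ incoherent state}}w\big(v\rho^{\otimes n}+(1-v)\delta\big).$$

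By (1),

$$k_n(v)\ge v\,2^{nC_{\log}}.\tag{5}$$

**Proposition 5.** *Suppose $C_{\ell_1}(\rho)$ equals its convex roof, that is, $\rho=\sum_ax_ax_a^\dagger$ with $\sum_a\|x_a\|_1^2=\|\rho\|_{\ell_1}$. Then $k_n(v)\le2+\frac{v}{1-v}2^{nC_{\log}}$. Hence the cost at any fixed visibility is exactly $C_{\log}$ per copy.*

Proof: We use Maurey's sampling method [12]. Given $x\neq0$, let $\xi=\|x\|_1(x_i/|x_i|)e_i$ with probability $|x_i|/\|x\|_1$. The sum $y$ of $k\ge2$ independent copies of $\xi$ has $\mathbb E\,yy^\dagger=k(k-1)xx^\dagger+k\|x\|_1\operatorname{diag}|x|$. Thus

$$xx^\dagger+\frac{\|x\|_1}{k-1}\operatorname{diag}|x|\in\mathcal K_k.\tag{6}$$

Apply this to all $n$-fold products of the $x_a$. The added diagonal has trace $2^{nC_{\log}}/(k-1)$. Choose the least $k$ that makes this at most $(1-v)/v$. ∎

The hypothesis holds for tree states, by the decomposition in Appendix A. In general it fails badly: the least value of $\sum_a\|x_a\|_1^2$ can exceed $\|\rho\|_{\ell_1}$ by a factor of at least order $\sqrt d$ [13]. Joint preparation of many copies overcomes this once the background is strong enough.

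**Theorem 6.** *For every state $\rho$ and every $r>\log[1+C_R(\rho)]$,*

$$\lim_{n\to\infty}\tfrac1n\log k_n(2^{-nr})=\max\{C_{\log}(\rho)-r,\,0\}.$$

The proof is in Appendix C. In this range each additional cobit doubles the visibility, to leading exponential order. The range with positive cost is exactly the gap in the inequality $\log(1+C_R)\le C_{\log}$ of [3].

The second task allows signs, as in virtual resource manipulation [14]. Let

$$\Gamma_k(X)=\min\{\operatorname{Tr}\sigma_++\operatorname{Tr}\sigma_-:\ X=\sigma_+-\sigma_-,\ \sigma_\pm\in\mathcal K_k\}.$$

Prepare the normalized $\sigma_\pm$ with probabilities proportional to their traces, and multiply the measured outcome by $\pm\Gamma_k$. This estimates any observable without bias, using $\log k$ cobits per run. The factor $\Gamma_k$ is the sampling overhead.

For $s,t\in[0,1]$ define the single-copy quantities

$$C_{s,t}(\rho)=\log\min\Big\{\sum_a\|x_a\|_{2/(1+s)}\|y_a\|_{2/(1+t)}:\ \rho=\sum_ax_ay_a^\dagger\Big\}.\tag{7}$$

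The minimum is a norm of $\rho$. By Carathéodory's theorem it is attained with at most $2d^2+1$ terms.

**Theorem 7.** *For every state $\rho$ and every rate $R\ge0$, with $k=2^{\lceil nR\rceil+1}$,*

$$\lim_{n\to\infty}\tfrac1n\log\Gamma_k(\rho^{\otimes n})=\max_{s,t\in[0,1]}\Big\{C_{s,t}(\rho)-\frac{s+t}2R\Big\}.\tag{8}$$

The proof is in Appendix D. The optimal decomposition in (7) depends on $(s,t)$, so the protocol chooses between decompositions adaptively.

## V. An additive family which ends at logarithmic coherence

**Proposition 8.** *Each $C_{s,t}$ is additive under tensor products. Also $C_{0,0}=0$, $C_{1,1}=C_{\log}$, and $\lim_{s\downarrow0}C_{s,s}/s=C_f$.*

Proof: Product decompositions give subadditivity. Put $p=2/(1+s)$, and let $q$ be the exponent conjugate to $2/(1+t)$. The norm dual to (7) is $\|W\|_{p\to q}$. Since $p\le2\le q$, Minkowski's inequality gives $\|W\otimes W'\|_{p\to q}\le\|W\|_{p\to q}\|W'\|_{p\to q}$ [15, Lemma 2]. Products of optimal dual matrices then give superadditivity. At $(0,0)$ and $(1,1)$ the norm is the trace norm and the $\ell_1$-norm, respectively.

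For a unit vector, $\|x\|_p=2^{sH_{1/(1+s)}(x)/2}$, where $H_\alpha(x)$ is the Rényi entropy of $(|x_i|^2)_i$. An optimal ensemble for $C_f$ therefore gives $\limsup C_{s,s}/s\le C_f$.

Conversely, write an optimal decomposition as $\sum_ac_ax_ay_a^\dagger$, with unit vectors and $c_a\ge0$. Then $\sum_a c_a\ge1$, and $H_\alpha\ge H$ for $\alpha\le1$, so

$$2^{C_{s,s}}\ge1+\frac{s\ln2}2\sum_ac_a[H(x_a)+H(y_a)].$$

Let $s\to0$ along a sequence realizing the lower limit, on which the decompositions converge. In the limit $\sum_ac_a=1=\sum_ac_ay_a^\dagger x_a$. So $x_a=y_a$ whenever $c_a>0$, and the limit is an ensemble for $\rho$. Hence $\liminf C_{s,s}/s\ge C_f$. ∎

Since $C_{s,t}$ increases with $s$ and $t$, the exponent (8) at $R=0$ is $C_{\log}$. By Theorem 6 it equals $C_{\log}-R$ for all $R<C_{\log}-\log(1+C_R)$. It vanishes exactly when $R\ge C_*$, where

$$C_*=\sup_{s+t>0}\frac{2C_{s,t}}{s+t}\ge\max\{C_f,C_{\log}\}.$$

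For the states of Proposition 5, $C_*=C_{\log}$. For the flower state, which is (4) with $\epsilon=1$ and $U$ the Fourier matrix, $C_f=\log(2\sqrt m)>C_{\log}$ when $m\ge2$ [2,10]. Its exponent (8) is thus still positive at $R=C_{\log}$. So Theorem 6 cannot hold for all states and all $r>0$.

## VI. Relevance

The results carry over to entanglement under local operations and classical communication (LOCC). The maximally correlated state $\hat\rho=\sum\rho_{ij}|ii\rangle\langle jj|$ has Schmidt number $w(\rho)$ [9] and logarithmic negativity $C_{\log}(\rho)$ [3]. The logarithm of the Schmidt number is the exact LOCC cost [8,9].

Theorem 7 also holds for $\hat\rho$ when $\sigma_\pm$ range over all positive operators of Schmidt number at most $k$. Indeed, a matrix $X$ of rank at most $k$ has $\|\operatorname{diag}X\|_p\le\|X\|_{S_p}\le k^{s/2}\|X\|_{S_2}$ in Schatten norms, where $p=2/(1+s)$. After compression to the span of the $|ii\rangle$, this is all that the converse in Appendix D uses.

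Theorem 1 also settles the family with which Terhal and Horodecki introduced the problem.

**Proposition 9.** *For every $d$ and $n$, the $d\times d$ isotropic state $\rho_F$ of fidelity $F\ge1/d$ has Schmidt number*

$$(dF)^n\le\operatorname{SN}(\rho_F^{\otimes n})\le12(dF)^n.$$

*Its zero-error LOCC cost is therefore its logarithmic negativity $\log(dF)$.*

Proof: A $D\times D$ state of Schmidt number $k$ has fidelity at most $k/D$ with a maximally entangled state [8, Lemma 1]. This gives the lower bound. Now let $\rho=p|\Psi\rangle\langle\Psi|+(1-p)I/d$, with $\Psi$ maximally coherent and $1+p(d-1)=dF$. This is a tree state with $\lambda=dF$. The local $U\otimes\bar U$ twirl maps $\hat\rho$ to $\rho_F$, so Theorem 1 gives the upper bound. ∎

## VII. Discussion and conclusion

Logarithmic coherence is an achievable cost within coherence theory, and not only a bound on distillation. For unbiased preparation, (8) gives the whole trade-off for every state. For preparation without signs, $C_{\log}$ fixes the rate for every state once the background dominates.

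Two questions are not settled here. We have no formula for $C_0$ on all states, and Proposition 3 shows that $\lambda$ alone cannot supply one. We also have not determined the general cost over an incoherent background when $r<\log(1+C_R)$, although (8) bounds it from below.

## Appendix A: Proof of Theorem 1

The lower bound is (2). Write $1_S$ for the indicator vector of a set $S$, and $J_S=1_S1_S^T$. For $\lambda\ge1$, call $M$ *$\lambda$-tileable* if there is a finite family of nonempty sets, repetitions allowed, with weights $\mu(S)\ge0$ and $t(L,S)\ge0$ such that

$$M=\sum_S\mu(S)J_S,\qquad 1_L=\sum_St(L,S)1_S,\qquad\sum_L\mu(L)|L|\,t(L,S)\le\lambda\mu(S).\tag{A1}$$

**Lemma 10.** *A $\lambda$-tileable matrix lies in $\mathcal K_{\lfloor12\lambda\rfloor}$.*

Proof: By the last condition we may discard the sets with $\mu=0$. Call a set small if its size is at most $2\lambda$, and big otherwise. Split the matrix $t=t_b+t_s$ according to whether its second argument is big or small.

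Let $\nu$ be the row vector equal to $\mu(L)|L|$ on big sets and zero elsewhere. Then $\nu t\le\lambda\mu$, so $\nu t_b\le\nu/2$. Hence $t^*=\sum_{j\ge0}t_b^jt_s$ converges on the big rows, and

$$1_L=\sum_{S\text{ small}}t^*(L,S)1_S\quad(L\text{ big}),\qquad\nu t^*\le2\lambda\mu.\tag{A2}$$

Fix a big $L$. For $j\ge0$, class $j$ consists of the sets with $\lambda2^{-j}<|S|\le2\lambda2^{-j}$. Let $T_j$, $v_j$ and $V_j$ be the sums over this class of $t^*(L,S)$, $t^*(L,S)1_S$ and $t^*(L,S)J_S$. Ignore classes with $T_j=0$.

Draw $r_j=1+\lceil2\lambda T_j/|L|\rceil$ sets from class $j$, with probabilities $t^*(L,S)/T_j$ and all draws independent. Let $y_j$ be $T_j/r_j$ times the sum of their indicators, and let $y=\sum_jy_j$. Then

$$\mathbb Ey_j=v_j,\qquad\mathbb Ey_jy_j^T=(1-1/r_j)v_jv_j^T+(T_j/r_j)V_j.$$

Since $\sum_jv_j=1_L$,

$$\mathbb Eyy^T+\sum_j\frac{\mathbb Ey_jy_j^T}{r_j-1}=J_L+\sum_j\frac{T_j}{r_j-1}V_j.\tag{A3}$$

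By (A2), $\sum_jT_j\lambda2^{-j}\le|L|$. So every vector on the left of (A3) has support of size at most

$$\sum_j\Big(2+\frac{2\lambda T_j}{|L|}\Big)2\lambda2^{-j}\le8\lambda+4\lambda.$$

Multiply (A3) by $\mu(L)$ and sum over big $L$. Because $T_j/(r_j-1)\le|L|/(2\lambda)$, each small $J_S$ appears with weight at most $(\nu t^*)(S)/(2\lambda)\le\mu(S)$. Adding the unused weight of the small sets gives $M$. ∎

Call $X$ *$\lambda$-good* if $X=KMK^\dagger$ with $K$ incoherent and $M$ $\lambda$-tileable. Such an $X$ lies in $\mathcal K_{\lfloor12\lambda\rfloor}$. Nonnegative diagonal matrices are $\lambda$-good. Sums of $\lambda$-good matrices are $\lambda$-good: take the direct sum of the $M$'s and concatenate the $K$'s. The tensor product of a $\lambda$-good and a $\lambda'$-good matrix is $\lambda\lambda'$-good: take product sets and product weights in (A1).

It remains to show that a tree state is $\lambda(\rho)$-good.

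*The decomposition.* Edges of weight zero split the state into a direct sum, so assume all $c_e>0$. Let $A$ be the set of populated labels, and let $g_{xy}$ be the product of the weights between any two vertices. Let $u>0$ be the Perron vector of $(g_{xy})_{x,y\in A}$, with eigenvalue $\lambda$. Extend it to all vertices by $\lambda u_x=\sum_{z\in A}g_{xz}u_z$. For an edge $e$ directed from $x$ to $y$, put

$$\pi_{xy}=\frac{c_eu_y}{u_x},\qquad m_{xy}=\frac1{u_x}\sum_{z\in A\text{ on the side of }y}g_{xz}u_z,\qquad f_e=\lambda-m_{xy}-m_{yx}.$$

Since $c_eg_{yz}\le g_{xz}$ for all $z$, we have $\pi_{xy}\le1$. The definitions give

$$\lambda=1_A(x)+\sum_ym_{xy},\qquad m_{xy}=\pi_{xy}(\lambda-m_{yx}).\tag{A4}$$

Consequently

$$f_e=(1-\pi_{xy})(\lambda-m_{yx})\ge0,\qquad\pi_{xy}f_e=(1-\pi_{xy})m_{xy}.\tag{A5}$$

For a nonempty connected vertex set $S$, choose a root $x\in S$ and direct all edges away from it. Define

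$$\mu(S)=u_x^2\prod_{e\subset S}\pi_e\prod_{e\in\partial S}(1-\pi_e),$$

where $\partial S$ is the set of edges leaving $S$. This does not depend on the root, because $u_x^2\pi_{xy}=u_y^2\pi_{yx}$. It is $u_x^2$ times the probability that $S$ is the cluster of $x$ when edges are kept independently with probabilities $\pi_e$. Therefore

$$\sum_{S\ni x,y}\mu(S)=u_xu_yg_{xy}.$$

So $\rho=KMK^\dagger$, with $K=\operatorname{diag}(\phi_i/u_i)$ and $M=\sum_S\mu(S)J_{S\cap A}$.

*The tiling.* Sum the first identity of (A4) over $x\in S$. As $S$ contains $|S|-1$ edges, this gives

$$h(S):=\lambda+\sum_{e\subset S}f_e=|S\cap A|+\sum_{e\in\partial S}m_e.\tag{A6}$$

Break a connected set $L$ up at random as follows. A current piece $S$ becomes final with probability $\lambda/h(S)$. It is cut at the edge $e\subset S$ with probability $f_e/h(S)$, and both parts are then treated in the same way. Let $t(L,S)$ be the probability that $S$ is a final piece. The final pieces partition $L$, so the second condition of (A1) holds.

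Give each initial set $L$ the weight $\mu(L)|L\cap A|$. We claim that $S$ occurs as a current piece with total weight $h(S)\mu(S)$. Assume this for all sets larger than $S$. For $e\in\partial S$, the weight with which a cut at $e$ produces $S$ is then

$$f_e\sum_{L:\ e\subset L,\ S\text{ a component of }L-e}\mu(L)=m_e\mu(S).$$

Indeed, the sum is the formula for $\mu(S)$ with $1-\pi_e$ replaced by $\pi_e$, and (A5) applies. Adding the initial weight of $S$ and using (A6) proves the claim.

Thus $S$ is final with total weight $\lambda\mu(S)$. Intersecting all sets with $A$ and dropping empty intersections gives (A1). ∎

## Appendix B: Proof of Theorem 4

The following lemma handles arbitrary phases. Its repeated halving resembles the chessboard estimates of statistical mechanics [16].

**Lemma 11.** *Let $H=H_1\otimes\dots\otimes H_{2^j}$, where each factor is a square matrix of size at most $N$. Let $k\ge2$ and*

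$$\beta\ge\sqrt N\,\|H\|+\frac{2jN^{j/2}}{k-1}\Lambda(H).$$

*Then $\begin{pmatrix}\beta I&H\\H^\dagger&\beta I\end{pmatrix}\in\mathcal K_k$. If $H$ is Hermitian, also $\beta I\pm H\in\mathcal K_k$.*

Proof: The second claim follows from the first by using the incoherent matrix $(I,\pm I)$.

We first show that every matrix $Y$ satisfies

$$YY^\dagger+\frac{\Lambda(Y)^2}{k-1}I\in\mathcal K_k.\tag{B1}$$

Choose a vector $h>0$ with $|Y||Y|^Th\le\Lambda(Y)^2h$. Apply (6) to each column of $\operatorname{diag}(h)Y$, sum, and undo the scaling. The added diagonal entries are $(|Y||Y|^Th)_i/[(k-1)h_i]$, which proves (B1).

We may assume $\|H_b\|=1$ for all $b$. Every row and column of $H_b$ then has $\ell_1$-norm at most $\sqrt N$, so $1\le\Lambda(H_b)\le\sqrt N$. We use induction on $j$. For $j=0$ the block matrix is diagonally dominant and lies in $\mathcal K_2$.

For $j\ge1$, sort the factors by $\Lambda(H_b)$ and assign them alternately to two groups. After reordering, $H=H'\otimes H''$, where $\Lambda(H')$ and $\Lambda(H'')$ differ by a factor of at most $\sqrt N$. Hence

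$$\Lambda(H')^2,\ \Lambda(H'')^2\le\sqrt N\Lambda(H).$$

Put $A=H'\otimes I$, $B=I\otimes H''^\dagger$ and $Y=\binom AB$. Then

$$YY^\dagger=\begin{pmatrix}AA^\dagger&H\\H^\dagger&BB^\dagger\end{pmatrix},\qquad\Lambda(Y)^2\le2\sqrt N\Lambda(H).$$

Each of $H'H'^\dagger$ and $H''^\dagger H''$ is a Hermitian product of $2^{j-1}$ factors of norm one, and its $\Lambda$ is at most $\sqrt N\Lambda(H)$. Tensoring with an identity preserves $\mathcal K_k$. By induction, $\beta'I-AA^\dagger$ and $\beta'I-BB^\dagger$ therefore lie in $\mathcal K_k$ for

$$\beta'=\sqrt N+\frac{2(j-1)N^{j/2}}{k-1}\Lambda(H).$$

Add their direct sum to (B1). This cancels $AA^\dagger$ and $BB^\dagger$, and leaves on the diagonal a multiple of the identity no larger than $\beta$. ∎

For at most $n$ systems of dimension $d$, choose $j$ with $\sqrt n\le2^j<2\sqrt n$. Group the systems into $2^j$ blocks, possibly empty, of length at most $\lceil\sqrt n\rceil$. Lemma 11 then applies to any product over these blocks, with

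$$\beta=\xi_n\Big[\|H\|+\frac{\Lambda(H)}{k-1}\Big],\qquad\xi_n=2^{O(\sqrt n\log n)},\tag{B2}$$

where the implied constant depends only on $d$.

We now prove the theorem. Its lower bound is (2). Write $G/\eta=I+E$. Then $E\ge0$, $\|E\|=\kappa-1$ and $\Lambda(E)=\lambda/\eta-1$. Expand

$$(G/\eta)^{\otimes n}=I+\sum_{\emptyset\ne T\subseteq\{1,\dots,n\}}E_T,$$

where $E_T$ has the factor $E$ on $T$ and identities elsewhere. Fix $\theta>e(\kappa-1)$, and take the least integer

$$k\ge\max\{d^{\theta n},\ 1+2\xi_n(\lambda/\eta)^n\}.$$

If $|T|\le\theta n$, then $E_T\in\mathcal K_k$, since it is a direct sum of positive blocks of size $d^{|T|}$. For the other terms, Lemma 11 gives $E_T+\beta_TI\in\mathcal K_k$. By (B2) and $\binom ni\le(en/i)^i$,

$$\sum_{|T|>\theta n}\beta_T\le\xi_n\sum_{i>\theta n}\Big(\frac{e(\kappa-1)}\theta\Big)^i+\xi_n\frac{(\lambda/\eta)^n}{k-1}\le o(1)+\frac12 .$$

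For large $n$ the term $I$ supplies all the $\beta_T$. Hence $G^{\otimes n}$, and with it $\rho^{\otimes n}$, lies in $\mathcal K_k$. Let $n\to\infty$ and then $\theta\downarrow e(\kappa-1)$. ∎

## Appendix C: Proof of Theorem 6

The lower bound follows from (5) and $k_n\ge1$. For the upper bound, use the blocks chosen before (B2). Let $D\ge\rho$ be diagonal with trace $1+C_R$.

In a block of length $m$, partition the basis strings into type classes, which are the orbits under permutations of the $m$ positions. For two classes $P,Q$, let $X=\Pi_P\rho^{\otimes m}\Pi_Q$, where $\Pi$ denotes a coordinate projection. Put

$$u=\frac{1_P}{\sqrt{|P|}},\qquad v=\frac{1_Q}{\sqrt{|Q|}},\qquad H=\sqrt{|P||Q|}\,X,$$

so that $X=\operatorname{diag}(u)H\operatorname{diag}(v)$.

By permutation symmetry, $|X|$ has constant row sums on $P$ and constant column sums on $Q$. The Schur test gives

$$\Lambda(H)\le\|X\|_{\ell_1}\le2^{mC_{\log}}.$$

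The matrix $D^{\otimes m}\ge\rho^{\otimes m}$ takes constant values $D_P$ and $D_Q$ on the two classes. Thus

$$\|H\|\le\sqrt{|P|D_P\,|Q|D_Q}\le(1+C_R)^m.$$

Choosing a pair of classes in every block writes $\rho^{\otimes n}$ as a sum of at most $(n+1)^{4d\sqrt n}$ tensor products. Each has the form $X=\operatorname{diag}(u)H\operatorname{diag}(v)$, with unit vectors $u,v$ and with $H$ a product over the blocks. Apply Lemma 11 and then the incoherent matrix $(\operatorname{diag}u,\operatorname{diag}v)$. This gives

$$X+X^\dagger+\beta\big(\operatorname{diag}(u)^2+\operatorname{diag}(v)^2\big)\in\mathcal K_k,$$

with $\beta$ as in (B2). Summing and dividing by two, we obtain a diagonal $\Delta\ge0$ with $\rho^{\otimes n}+\Delta\in\mathcal K_k$ and

$$\operatorname{Tr}\Delta\le2^{o(n)}\Big[(1+C_R)^n+\frac{2^{nC_{\log}}}{k-1}\Big].$$

Take $k=\lceil2^{nR}\rceil$ for any $R>\max\{C_{\log}-r,0\}$. Since $r>\log(1+C_R)$, we have $\operatorname{Tr}\Delta\le2^{nr}-1$ for large $n$. Enlarge $\Delta$ to this trace and normalize. ∎

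## Appendix D: Proof of Theorem 7

Let $r$ denote the right side of (8).

*Converse.* A vector with at most $k$ nonzero entries has $\|x\|_{2/(1+s)}\le k^{s/2}\|x\|_2$. Decomposing $\sigma_\pm$ into such vectors and using additivity from Proposition 8, we get

$$2^{nC_{s,t}(\rho)}\le k^{(s+t)/2}\,\Gamma_k(\rho^{\otimes n})$$

for all $s,t$. So the lower limit is at least $r$.

*One block.* Sort the entries of $x\in\mathbb C^{d^m}$ by decreasing modulus, and let $p=2/(1+s)$. For $a=1,2,4,\dots$, consider the part of $x$ with ranks in $[a,2a)$. It has at most $a$ entries, each of modulus at most $a^{-1/p}\|x\|_p$. Its Euclidean norm is therefore at most $a^{-s/2}\|x\|_p$. There are at most $1+m\log d$ parts.

Split in this way both vectors of each term in an optimal decomposition for $C_{s,t}(\rho^{\otimes m})$. We obtain

$$\rho^{\otimes m}=\sum_ic_ix_iy_i^\dagger,$$

with $c_i>0$ and unit vectors whose supports have sizes at most $a_i,b_i\le d^m$. Setting $z_i=\frac12(\log a_i-mR,\ \log b_i-mR)$, we have

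$$\sum_ic_i\,2^{(s,t)\cdot z_i}\le(1+m\log d)^2\,2^{mr}.\tag{D1}$$

*Adaptive choice.* The next step is a potential-function argument in the spirit of Blackwell approachability [17]. Divide the $n$ copies into at most $\lceil\sqrt n\rceil$ blocks of length at most $\lceil\sqrt n\rceil$. Then $\|z_i\|_2^2=O(n)$, with a constant depending only on $d$ and $R$. With $\tau=n^{3/4}$, define

$$V(Z)=\tau\log(1+2^{Z_1/\tau})+\tau\log(1+2^{Z_2/\tau}).$$

This function satisfies $\nabla V\in[0,1]^2$ and

$$V(Z)\ge(Z_1)_++(Z_2)_+,\qquad V(Z+z)\le V(Z)+\nabla V(Z)\cdot z+\|z\|_2^2/\tau .$$

Expand the blocks one after another. Each partial term carries a weight $c$, the product of its $c_i$, and a vector $Z$, the sum of its $z_i$. In that term, expand the next block with the decomposition belonging to $(s,t)=\nabla V(Z)$. Every such decomposition sums to the same matrix, so the complete expansion equals $\rho^{\otimes n}$.

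By (D1), a block of length $m$ multiplies $\sum c\,2^{V(Z)}$ by at most $2^{mr+O(n^{1/4})}$. The initial value is $2^{2\tau}$. So at the end

$$\rho^{\otimes n}=\sum c\,xy^\dagger,\qquad\sum c\,2^{(Z_1)_++(Z_2)_+}\le2^{nr+O(n^{3/4})}.\tag{D2}$$

Here $x,y$ are unit vectors with supports of size at most $2^{nR+2Z_1}$ and $2^{nR+2Z_2}$.

*The signed preparation.* Cut $x$ into at most $\lceil2^{2Z_1}\rceil$ disjoint parts, each with support at most $k/2$. By Cauchy–Schwarz their norms sum to at most $\sqrt2\,2^{(Z_1)_+}$. Do the same for $y$. Then (D2) becomes an expansion in unit vectors of support at most $k/2$, with total weight at most $2^{nr+O(n^{3/4})}$.

Take Hermitian parts. For unit vectors $x,y$,

$$\tfrac12(xy^\dagger+yx^\dagger)=\tfrac14(x+y)(x+y)^\dagger-\tfrac14(x-y)(x-y)^\dagger$$

is a difference of two elements of $\mathcal K_k$ whose traces sum to one. Hence $\Gamma_k(\rho^{\otimes n})\le2^{nr+O(n^{3/4})}$. ∎
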